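\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Be}{\mathsf B}

\begin{document}

\title{Fixed-Time Control for Constrained Pure-Feedback Systems: Tracking Nondegenerate References within $O(\log\log(1/\eps))$ Updates of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many controller updates fixed-time tracking requires in a state-constrained pure-feedback system of order $n\ge2$. The plant is smooth and unknown, its control coefficients do not vanish, and it is assumed able to join the reference before time $T$ inside a known set of admissible output derivatives. We design a semi-global self-triggered controller that uses exact output samples, preserves the constraints, and keeps the error below any sufficiently small $\eps$ from time $T$ on. Before $T$ it makes only $O(\log\log(1/\eps))$ updates. Suppose that the input required for exact tracking has uniformly nondegenerate critical points. Then the number of updates after $T$, which has order $\eps^{-1/(n+1)}$, exceeds that of the best input designed with full knowledge of the plant by at most a constant per unit time, independent of $\eps$. Finally, when an unknown smooth disturbance is allowed, no deterministic causal controller with uniformly bounded input can avoid the doubly logarithmic term.
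\end{abstract}

\section{Introduction}

Tracking for uncertain nonlinear systems is commonly treated by backstepping with function approximators. Prescribed performance control dispenses with the approximator for pure-feedback plants \cite{BR}. Funnel control has been implemented with sampled inputs \cite{Lanza} and, for first-order plants, with event-triggered inputs and a positive dwell time \cite{SB}.

Constraints are usually handled by barrier functions \cite{Tee} or state transformations \cite{Cao}. A second requirement is a settling time that does not depend on the initial state \cite{Pol}. The event-triggered designs in \cite{Wang,Zhou} allow both this time and the final accuracy to be assigned.

Our starting point is the work of Gong et al.\ \cite{Gong}, which combines full-state constraints with the fixed, relative and switched thresholds of \cite{Xing} and with self-triggering \cite{Anta}. Its main theorem asserts semi-global practical fixed-time tracking. The residual error there depends on unknown approximation constants, and the update counts are compared only by simulation.

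Two other lines of work relate accuracy to sampling. Sliding mode theory gives the error as a power of a constant sampling period \cite{Lev}, with an optimal order obtained in \cite{Zapf}. Optimal densities of update instants have been studied for known plants and integral costs \cite{Bini,Grid}. These results concern orders of magnitude or leading terms. We are not aware of a published bound on the \emph{difference} between the update count of a tracking controller for an unknown plant and the least count possible for that plant. Under Assumptions \ref{a1} and \ref{a2} (smoothness, nonvanishing control coefficients and feasibility), and with exact output samples, we prove the following.

\begin{itemize}
\item A self-triggered output feedback achieves semi-global constrained tracking with any small accuracy $\eps$ by a time $T$ independent of $\eps$. Its input is bounded independently of $\eps$, its dwell time is at least $c\eps^{1/(n+1)}$, and it makes $O(\log\log(1/\eps))$ updates before $T$. The control direction need not be known (Theorem \ref{t1}).
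\item For nondegenerate references, its count after $T$ is within an additive constant per unit time of the minimum over all piecewise constant inputs (Theorems \ref{t1} and \ref{t2}). The comparison includes noncausal inputs and every triggering rule, in particular the four in \cite{Gong}.
\item For integrator chains with an unknown smooth disturbance, every deterministic causal controller needs $\Omega(\log\log(1/\eps))$ updates before $T$ in the worst case. For $n=2$ this assumes a fixed input bound (Theorem \ref{t3}).
\end{itemize}

Several tools are borrowed. Equioscillating monosplines and Bernoulli constants are classical in free-knot approximation \cite{John,BS}, and our one-sided comparison is in the spirit of a theorem of Braess, see \cite{Pink}. We also use planning through a flat output \cite{Fli}, deadbeat feedback, P\'olya's factorization \cite{Polya}, and an elementary case of the quantitative Sard theorem \cite{Yom}.

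Section \ref{s2} states the problem and the auxiliary lemmas. Section \ref{s3} contains the controller and the theorems. Section \ref{s4} works out an example, and Section \ref{s5} concludes.

\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{System Model}

Let $n\ge2$, $m=n+1$ and $\bar x_i=(x_1,\dots,x_i)$. Consider
\begin{equation}\label{sys}
\dot x_i=h_i(\bar x_{i+1})\quad(i<n),\qquad \dot x_n=g+h_n(t,x),\qquad y=x_1,
\end{equation}
with the constraint $x\in X=\prod_i(-\rho_{i1},\rho_{i2})$ and a reference $r$. This is the model of \cite{Gong}, except that $h_n$ may also depend on time. (The output is printed there as $x_n$, but the design and the example use $x_1$.) Piecewise constant inputs are right-continuous with locally finitely many jumps, called updates. The number of updates in an interval $I$ is $N(I)$.

\begin{assumption}\label{a1}
The functions $h_i$ and $r$ are smooth, and their derivatives of orders $0,\dots,2n+3$ are bounded for $x\in X$, $t\ge0$. Moreover $\partial h_i/\partial x_{i+1}\ne0$ on $X$ for $i<n$.
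\end{assumption}

Write $J_jf=(f,\dot f,\dots,f^{(j)})$, and let $|\cdot|$ be the maximum norm. Along solutions, $J_{n-1}y=\Phi(x)$. The $i$th component of $\Phi$ depends only on $\bar x_i$, and its derivative in $x_i$ is $\prod_{j<i}\partial h_j/\partial x_{j+1}\neq0$. So $\Phi$ is a diffeomorphism of $X$ onto an open set $D$, and each line parallel to the last axis meets $D$ in an interval. Further,
\begin{equation}\label{nf}
y^{(n)}=a(t,J_{n-1}y)+b(J_{n-1}y)g,\qquad y^{(m)}=F(t,J_ny)+b(J_{n-1}y)\dot g .
\end{equation}
Here $a$ and $b$ are bounded, and $b$ never vanishes. The second identity follows from the first by differentiating and eliminating $g$. A jump $\Delta$ in $g$ produces the jump $b\Delta$ in $y^{(n)}$.

Fix a settling time $T>0$ and a compact set $\mathcal K\subset X$ of initial states.

\begin{assumption}\label{a2}
An open set $G\subset D$ containing the closure of $\{J_{n-1}r(t):t\ge T\}$ is known. For each $x(0)\in\mathcal K$ there are $T_0<T$ and $q\in C^{n-1}[0,\infty)$ such that $J_{n-2}q(0)=J_{n-2}y(0)$, $J_{n-1}q(t)\in G$ for all $t$, and $q=r$ on $[T_0,\infty)$.
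\end{assumption}

Conditions of this kind are not stated in \cite{Gong}, but some are unavoidable. If $h_1=0$, the output cannot move. A triple integrator with $|x_i|<1$ and $x_1(0)=x_2(0)=0.9$ leaves $X$ under every input. In fact, suppose that for all small $\eps$ some uniformly bounded inputs keep $x$ in a fixed compact subset of $X$ and give $|y-r|\le\eps$ on $[T,\infty)$. The Arzel\`a--Ascoli theorem then yields a limit curve $q$, so Assumption \ref{a2} holds with $G=D$ for every larger settling time.

For $n=2$ one number suffices to specify $G$. Suppose that $r$ stays in a compact subset of $(-\rho_{11},\rho_{12})$, and that for each $x_1$ the admissible values of $h_1$ cover $(-v,v)$, where $v>\sup|\dot r|$. Take $G=(-\rho_{11},\rho_{12})\times(-v,v)$ and $q=(1-\vartheta)y(0)+\vartheta r$, with $\vartheta$ rising smoothly from $0$ to $1$ at nearly constant speed. Assumption \ref{a2} then holds for \emph{every} compact $\mathcal K\subset X$ once
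\begin{equation}\label{T2}
T>(\rho_{11}+\rho_{12})/(v-\sup|\dot r|).
\end{equation}

For a smooth curve $p$ put $\omega_p=F(t,J_np)-p^{(m)}$, and put $\omega=\omega_r$ on $[T,\infty)$. By \eqref{nf}, $\omega=-b\dot g_r$, where $g_r$ is the input that tracks $r$ exactly. We call the reference \emph{nondegenerate} if $\inf_{t\ge T}(|\omega|+|\dot\omega|)>0$. For a time-invariant plant and a periodic reference, this says that $\dot g_r$ has only simple zeros.

\subsection{Bernoulli Polynomials and Auxiliary Lemmas}

Let $\Be_k$ be the $k$th Bernoulli polynomial. Define $M=\Be_m/m!-\mathrm{const}$, with the constant chosen so that $\max M=-\min M=:\kappa$ on $[0,1]$. Choose $s_\pm\in[0,1)$ with $M(s_\pm)=\pm\kappa$, and set
\[
U(s)=\frac{\Be_{m+1}(s)-\Be_{m+1}(s_+)}{(m+1)!},\qquad L(s)=\frac{s(s-1)}{2m}M'(s)-\frac n2U(s).
\]
For a bounded interval $I\subset[T,\infty)$ and $\delta=\eps^{1/(m+1)}$, define the leading count and its remainder:
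\begin{equation}\label{GR}
\Gamma_\eps(I)=\int_I\Big(\frac{\kappa|\omega|}{\eps}\Big)^{1/m}dt,\qquad
R_\eps(I)=1+|I|+\int_I\frac{\delta^{1+1/m}\,dt}{(|\omega|+\delta)^{2+1/m}} .
\end{equation}
Always $R_\eps(I)\le1+|I|+|I|/\delta=o(\eps^{-1/m})$. For a nondegenerate reference and $\eps<1$,
\begin{equation}\label{Rb}
R_\eps(I)\le C(1+|I|).
\end{equation}
Indeed, on each interval of a fixed small length, either $|\omega|$ or $|\dot\omega|$ is bounded below. In the first case the integrand is bounded. In the second case, using $\omega/\delta$ as the variable of integration bounds the integral.

\begin{lemma}\label{lB}
We have $M^{(n)}=U^{(m)}=L^{(m)}=s-\frac12$. The $1$-periodic extensions $\bar M$ and $\bar U$ are $C^{n-1}$ and $C^n$, respectively. Moreover,
\begin{align}
L^{(j)}(1)-L^{(j)}(0)&=\tfrac jmM^{(j)}(0)&&(0\le j<n),\label{Lj}\\
(\alpha M(s)+\beta L(s))^2&\le\kappa^2\alpha^2+C\beta^2&&(\alpha,\beta\in\R,\ 0\le s\le1).\label{amp}
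\end{align}
Finally, $U(s_\pm)=0$.
\end{lemma}
\begin{proof}
The assertions up to \eqref{Lj} follow from $\Be_k'=k\Be_{k-1}$, from $\Be_k(0)=\Be_k(1)$ for $k\ge2$, and from
\[
(s(s-1)M')^{(j)}=s(s-1)M^{(j+1)}+j(2s-1)M^{(j)}+j(j-1)M^{(j-1)}.
\]
We use the classical facts that $\Be_k(1-s)=(-1)^k\Be_k(s)$ and that the zeros of $\Be_k$ in $[0,1]$ are simple. They are $0,\frac12,1$ for odd $k\ge3$, and two symmetric interior points for even $k\ge2$.

Thus $|M|=\kappa$ exactly at the zeros of $\Be_{m-1}$. For odd $m$, these are two symmetric points, at which $\Be_{m+1}$ has the same value. For even $m$, they are zeros of $\Be_{m+1}$. In both cases $U$, $M'$ and $L$ vanish there, and $\kappa^2-M^2$ has double zeros. Hence $M^2/\kappa^2+L^2/C\le1$ on $[0,1]$ for some $C$, and Cauchy--Schwarz gives \eqref{amp}.
\end{proof}

\begin{lemma}\label{lJ}
Under Assumptions \ref{a1} and \ref{a2} there is a rule $\zeta\mapsto p_\zeta$, depending only on $G,r,T$ and a parameter $\sigma>0$, with the following properties for each sufficiently small $\sigma$. For $\zeta$ in a neighborhood of $\{J_ny(0):x(0)\in\mathcal K,\ g=0\}$, we have $J_np_\zeta(0)=\zeta$ and $p_\zeta=r$ on $[T,\infty)$. The derivatives of $p_\zeta$ up to order $2n+3$ are uniformly bounded, and $J_{n-1}p_\zeta$ stays in a fixed compact subset of $D$.
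\end{lemma}
\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes beyond $T/2$. Let $\mathcal Z$ be the set of values $J_{n-2}q(0)$ of curves that join $r$ within $G$ before $T$, as in Assumption \ref{a2}. Given such a curve, approximate $q-r$ in $C^{n-1}$ by a smooth $f$ supported in $[0,T)$, and put
\[
q_z=r+f+\chi(t)\sum_{j\le n-2}\big(z_j-(r+f)^{(j)}(0)\big)t^j/j! .
\]
If the approximation is close and $z$ lies in a small ball about $J_{n-2}q(0)$, then $J_{n-1}q_z$ stays in one compact subset of $G$. So $\mathcal Z$ is open. Select $q_z$ for each $z\in\mathcal Z$ using a locally finite refinement of these balls. All bounds are then uniform on compact subsets of $\mathcal Z$.

For $\zeta=(z,\zeta_{n-1},\zeta_n)$ let $p_\zeta=q_z+\chi u$, where $J_{n-2}u(0)=0$ and
\[
u^{(n-1)}(t)=\chi(t/\sigma)\big[\zeta_{n-1}-q_z^{(n-1)}(0)+(\zeta_n-q_z^{(n)}(0))t\big].
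\]
Then $J_np_\zeta(0)=\zeta$, and $J_{n-2}u=O(\sigma)$ on $[0,T]$. For $t\ge\sigma T$, $J_{n-1}p_\zeta$ is within $O(\sigma)$ of $J_{n-1}q_z$. For $t\le\sigma T$, it is within $O(\sigma)$ of the segment from $(z,\zeta_{n-1})$ to $J_{n-1}q_z(0)$. These segments are parallel to the last axis and have endpoints in compact subsets of $D$, so they lie in a compact subset of $D$.
\end{proof}

The next lemma is P\'olya's form of Rolle's theorem \cite{Polya}. A function \emph{alternates at $k$ points} if it has nonzero values of alternating sign at $k$ increasing points.

\begin{lemma}\label{lR}
For each $C_*$ there is $\ell_0>0$ with the following property. Let $f^{(n-1)}$ be locally Lipschitz on an interval of length at most $\ell_0$, and let $|f^{(n)}-v|\le C_*|J_{n-1}f|$ a.e., with $v$ measurable. If $f$ alternates at $k>n$ points, then $v$ alternates at $k-n$ points.
\end{lemma}
\begin{proof}
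Write $v=\mathcal Lf:=f^{(n)}+\sum_{j<n}c_jf^{(j)}$ with measurable $|c_j|\le C_*$. Let $u_1,\dots,u_n$ solve $\mathcal Lu=0$, with fundamental matrix equal to the identity at the left endpoint. For small $\ell_0$, all Wronskians $W_i=W(u_1,\dots,u_i)$ are positive. Put $W_0=1$, $f_0=f$ and $f_i=W(u_1,\dots,u_i,f)$. Jacobi's identity gives $(f_{i-1}/W_i)'=W_{i-1}f_i/W_i^2$ a.e. So at most one alternation point is lost in passing from $f_{i-1}$ to $f_i$, and the new points can be chosen outside any null set. Finally $f_n=W_nv$ a.e.
\end{proof}

\section{Controller and Trigger Program}\label{s3}

\subsection{Controller Design}

The design parameters are $\sigma$, a large number $\lambda$, and the accuracy $\eps\le\lambda^{-2m-1}$. Fix $\sigma$ as in Lemma \ref{lJ}. Until stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are independent of $\lambda$, $\eps$, time and $x(0)\in\mathcal K$, and $\lambda$ is large relative to them.

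\emph{Estimation.} On each holding interval the controller samples $y$ at $m+3$ equally spaced points, including the endpoints. On the first interval it applies $g=0$. It then takes $\zeta$ to be the value of $J_n$ of the interpolating polynomial at $t=0$, and fixes $p=p_\zeta$. Put $e=y-p$, so that $e=y-r$ for $t\ge T$.

There is $\varrho>0$ such that in the \emph{tube} $|J_ne|\le\varrho$, the state lies in a fixed compact subset of $X$, and $g$ and $1/b$ are bounded. By \eqref{nf}, between updates in the tube,
\begin{equation}\label{dyn}
e^{(m)}=\omega_p+O(|J_ne|),\qquad e^{(m+1)}=\dot\omega_p+O(|J_ne|+|\omega_p|),\qquad e^{(m+3)}=O(1).
\end{equation}
Hence the polynomial $Q$ of degree at most $m+2$ that interpolates $e$ on an interval of length $\tau$ satisfies
\begin{equation}\label{int}
Q^{(j)}-e^{(j)}=O(\tau^{m+3-j}),\qquad 0\le j\le m+2 .
\end{equation}
Suppose that an increment with $|\Delta|\ge\tau^3$ is applied at time $t$, between two intervals of length comparable to $\tau$ with interpolants $Q_-$ and $Q_+$. Then
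\begin{equation}\label{bh}
\hat b:=\big(Q_+^{(n)}(t)-Q_-^{(n)}(t)\big)/\Delta=b+O(\tau).
\end{equation}
Since $b$ is Lipschitz along solutions in the tube, this remains valid for a further time $O(\tau)$.

\emph{Blocks.} A block of step $\theta$ consists of $n+3$ intervals of length $\theta$. On the first, the input is unchanged. The second begins with the increment $\theta^3$, and at its end \eqref{int} and \eqref{bh} supply estimates of $J_ne$ and $b$. The remaining $m$ intervals begin with the increments that bring the estimated $J_ne$ to zero at the end of the block in a nominal model. In this model $e^{(m)}=0$ between updates, and $e^{(n)}$ jumps by $\hat b\Delta$. The increments exist and are unique because $(s+1)^n,\dots,(s+m)^n$ form a basis of the polynomials of degree at most $n$. A block has at most $n+2$ updates.

\begin{lemma}\label{lb}
Put $|e|_\theta=\max_{j\le n}\theta^{j-n}|e^{(j)}|$, and let $u$ be its value at the start of a block. If $u$ and $\theta$ are small enough, then $|e|_\theta=O(u+\theta)$ throughout the block. At its end, $|e|_\theta=O(\theta(u+\theta+\sup|\omega_p|))$, where the supremum is over the block.
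\end{lemma}
\begin{proof}
In the tube $e^{(m)}=O(1)$, so $|e|_\theta=O(u+\theta)$ on the first two intervals. After time is rescaled by $\theta$, the nominal jumps are fixed linear functions of the scaled estimates. The increments are therefore $O(u+\theta)$, and the same bound holds for $|e|_\theta$ on the remaining intervals. As $|J_ne|\le|e|_\theta$, the solution cannot leave the tube.

The nominal final value is zero. The true value differs from it by $O(\theta^4)$ through estimation, by $O(\theta(u+\theta))$ through the gain error, and by $O(\theta\sup|e^{(m)}|)$ through drift. Now apply \eqref{dyn}.
\end{proof}

\subsection{Three-Stage Self-Triggered Strategy}

Given an estimate $\alpha$ of $\omega_p$, the holding time $\tau$ is determined by
\begin{equation}\label{step}
\tau^m(1+\lambda^2\tau)V=\eps,\qquad V=\sqrt{\kappa^2\alpha^2+\lambda^2\tau^2}.
\end{equation}
Put $\bar\tau=(\eps/\lambda)^{1/(m+1)}$ and $\eta=\tau+\tau^2/V^2$. Every solution of \eqref{step} satisfies
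\begin{equation}\label{sc}
\tau\le\bar\tau\le\lambda^{-2},\qquad \eps/2\le\tau^mV\le\eps,\qquad V\ge\max\{\lambda\tau,\lambda\bar\tau/2\},\qquad \eta\le2\lambda^{-2}.
\end{equation}
If $\alpha=O(1)$, then also $\tau\ge c\eps^{1/m}\ge c\bar\tau^{1+1/m}$. For two solutions with $\tau'\ge\tau$, the triangle inequality gives
\begin{equation}\label{cmp}
(\tau'/\tau)^m\le V/V'\le1+\kappa|\alpha-\alpha'|/V'.
\end{equation}

\textbf{Stage 1: Approach.} The interval $[0,T_1]$, with $T_1=T-(5n+6)\bar\tau$, is filled with blocks. Counting backward from $T_1$, their steps are $\bar\tau^{(m/(m+1))^i}$ for $i=0,1,\dots$, as long as these do not exceed $\lambda^{-2}$. The largest of them, $\theta_0$, exceeds $\lambda^{-3}$, and these blocks last $O(\lambda^{-2})$ in total. The remaining initial part of $[0,T_1]$ is divided into equal blocks with a step in $[\theta_0,2\theta_0]$.

\textbf{Stage 2: Handover.} Let $\alpha_*=Q^{(m)}(T_1)$, and let $\tau_*,V_*$ solve \eqref{step} with $\alpha=\alpha_*$. Hold the input until $T-(5n+6)\tau_*$, and then run two blocks of step $\tau_*$. They end at $t_0=T-3n\tau_*$.

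\textbf{Stage 3: Tracking.} The error is now made to oscillate with an amplitude just below $\eps$. For $0\le i,j<n$ let $A_{ij}=1/(j-i)!$ if $j\ge i$, let $A_{ij}=0$ otherwise, and let $B_i=1/(n-i)!$. This sampled integrator chain is controllable. Fix a row $K$ with $(A+BK)^n=0$, and a norm with $\|A+BK\|\le\frac12$.

At time $t_k$ let $Q$ be the interpolant of the interval just ended. Let $\hat b$ come from the update at $t_{k-1}$, or from the last block if $k=0$. Set
\[
\beta_k=Q^{(m+1)}(t_k),\qquad \alpha_k=Q^{(m)}(t_k)+\beta_k\tau_k/2,
\]
where $\tau_k$ is the least positive number for which $(\alpha_k,\tau_k)$ satisfies \eqref{step}. It exists by continuity. Put $t_{k+1}=t_k+\tau_k$ and $I_k=[t_k,t_{k+1})$. The target error on $I_k$ is
\begin{equation}\label{P}
P_k(t_k+s\tau_k)=\tau_k^m\big(\alpha_kM(s)+\beta_k\tau_kL(s)\big).
\end{equation}
The term with $L$ compensates for the change in holding time without changing the amplitude to first order. This is what keeps the excess count bounded near a simple zero of $\omega$. Compute
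\begin{equation}\label{law}
\hat Y_k=\Big(\frac{\tau_k^j(Q-P_k)^{(j)}(t_k)}{\eps}\Big)_{j<n},\qquad
\Delta_k^\circ=\frac{(P_k-Q)^{(n)}(t_k)+\eps\tau_k^{-n}K\hat Y_k}{\hat b}.
\end{equation}
The input is incremented by $\Delta_k^\circ$ if $|\Delta_k^\circ|\ge\tau_k^3$, and by $\tau_k^3$ otherwise.

\subsection{Stability Analysis}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix $\sigma$ sufficiently small and then $\lambda$ sufficiently large. There are $c,C>0$ and a compact set $X_0\subset X$ such that, for all $0<\eps\le\lambda^{-2m-1}$ and $x(0)\in\mathcal K$, the closed loop is defined on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item[(i)] $x(t)\in X_0$ and $|g(t)|\le C$ for all $t$, and updates are at least $c\eps^{1/m}$ apart.
\item[(ii)] $|y(t)-r(t)|<\eps$ for all $t\ge T$.
\item[(iii)] $N([0,T])\le(n+2)^2\ln\ln(1/\eps)+C$.
\item[(iv)] $|N(I)-\Gamma_\eps(I)|\le CR_\eps(I)$ for every bounded interval $I\subset[T,\infty)$.
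\end{enumerate}
The parameters and constants depend on $h_n$ only through the bounds in Assumption \ref{a1}.
\end{theorem}

\begin{proof}
\emph{Stages 1 and 2.} On the first interval, whose length is $\theta\le2\lambda^{-2}$, the state stays near $\mathcal K$. The interpolation estimate shows that $\zeta$ lies in the neighborhood of Lemma \ref{lJ}, and that $|e|_\theta=O(\theta^4)$ at time $0$.

By Lemma \ref{lb}, a block with small $u$ ends with $|e|_\theta=O(\theta)$, where the constant does not depend on earlier blocks. If the next step $\theta'$ lies in $[c\theta^{1+1/m},\theta]$, the next block starts with
\[
|e|_{\theta'}\le(\theta/\theta')^n|e|_\theta=O(\theta^{1/m}),
\]
which is again small. So Stage 1 stays in the tube and ends with $|e|_{\bar\tau}=O(\bar\tau)$. This bound persists during the hold in Stage 2, which lasts $O(\bar\tau)$. By \eqref{dyn}, \eqref{int} and \eqref{sc},
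\begin{equation}\label{win}
\omega_p=\alpha_*+O(\bar\tau)=O(V_*)\quad\text{on }[T_1,T+\bar\tau].
\end{equation}
Since $\tau_*\in[c\bar\tau^{1+1/m},\bar\tau]$, the first block of Stage 2 ends with $|e|_{\tau_*}=O(\tau_*)$. By Lemma \ref{lb} and \eqref{win}, the second ends with
\begin{equation}\label{hand}
|e|_{\tau_*}=O(\tau_*V_*).
\end{equation}
As $e^{(m)}=O(V_*)$ in that block, \eqref{hand} holds on the whole of its last interval.

\emph{Stage 3.} Starting from \eqref{win} and \eqref{hand}, the Appendix shows that the solution stays in the tube, that $\alpha_k,\beta_k=O(1)$, and that
\begin{align}
\omega_p(t_k+s\tau_k)&=\alpha_k+\beta_k\tau_k(s-\tfrac12)+O(\tau_kV_k)&&(k\ge0,\ 0\le s\le1),\label{E1}\\
e-P_k&=O(\lambda\eta_k\eps)\quad\text{on }I_k&&(k\ge2n).\label{E2}
\end{align}
In particular $\tau_k\ge c\eps^{1/m}$, so $t_k\to\infty$ and (i) holds.

\emph{Accuracy.} By \eqref{amp}, \eqref{step} and \eqref{sc}, on $I_k$,
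\[
\frac{|P_k|}{\eps}\le\frac{\sqrt{1-(\lambda^2-C)\tau_k^2/V_k^2}}{1+\lambda^2\tau_k}
\le\Big(1-\frac{\lambda^2\tau_k^2}{4V_k^2}\Big)\Big(1-\frac{\lambda^2\tau_k}2\Big)\le1-\frac{\lambda^2\eta_k}8 .
\]
For large $\lambda$ this margin exceeds the error in \eqref{E2}, so $|e|<\eps$ from $t_{2n}$ on. While $t_k\le T$, \eqref{win} and \eqref{E1} give $\alpha_k-\alpha_*=O(\bar\tau)$. By \eqref{cmp} and \eqref{sc}, $\tau_k/\tau_*=1+O(1/\lambda)\in[\frac34,\frac32]$. Hence $t_{2n}\le T$, which proves (ii). It also follows that at most $4n+1$ of the $t_k$ lie in $[t_0,T]$.

\emph{Counting.} From here on, constants may depend on $\lambda$. Stage 1 has $O(1)$ equal blocks. The number of its other blocks is at most
\[
1+\frac{\ln\ln(1/\bar\tau)}{\ln(1+1/m)}\le1+(n+2)\ln\ln(1/\eps).
\]
Each block has at most $n+2$ updates, and (iii) follows.

By \eqref{step}, $\kappa|\alpha_k|\tau_k^m/\eps=1+O(\eta_k)$. So \eqref{E1} gives, with one choice of sign for each $k$,
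\[
\pm\kappa\tau_k^m\omega_p(t_k+s\tau_k)/\eps=1+c_k(s-\tfrac12)+O(\eta_k),\qquad c_k=O(\sqrt{\eta_k}).
\]
For all real $z$ we have $|z|^{1/m}=1+(z-1)/m+O((z-1)^2)$. Since $s-\frac12$ has mean zero,
\[
\int_{I_k}(\kappa|\omega_p|/\eps)^{1/m}dt=1+O(\eta_k).
\]
The at most two intervals that $I$ cuts contribute $O(1)$. Therefore $|N(I)-\Gamma_\eps(I)|\le C+C\sum_{I_k\subset I}\eta_k$.

Finally, $\eta_k=\int_{I_k}(1+\tau_k/V_k^2)\,dt$ and $\tau_k\le\delta^{1+1/m}V_k^{-1/m}$. By \eqref{sc} and \eqref{E1}, $V_k\ge c(|\omega|+\delta)$ on $I_k$. So the sum is $O(R_\eps(I))$, which proves (iv).
\end{proof}

\subsection{Optimality Analysis}

The first lower bound holds for each individual plant. It places no restriction on the size of the input or on how the input is chosen.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold, and let $J_{n-1}r$ stay in a compact subset of $D$ for $t\ge T$. There is $C$ with the following property. If $0<\eps<1$ and a piecewise constant input gives $x\in X$ and $|y-r|\le\eps$ on a bounded interval $I\subset[T,\infty)$, then
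\[
N(I)\ge\Gamma_\eps(I)-CR_\eps(I).
\]
\end{theorem}

\begin{proof}
Both $\Gamma_\eps$ and $R_\eps$ are continuous in $\eps$, so we may assume $|y-r|<\eps$. We choose a large constant $\Lambda$ and then a large constant $C_2$. Let $S\subset I$ be an open interval on which $|\omega|\ge C_2\delta$.

\emph{A comparison curve with monotone input.} On $S$ define
\[
\nu=(\kappa|\omega|/\eps)^{1/m},\qquad \xi=\frac1{\nu|\omega|},\qquad \tilde\eta=\frac1\nu+\xi^2,\qquad \dot\phi=\nu(1-\Lambda\tilde\eta).
\]
Both $1/\nu$ and $\xi$ are uniformly small when $C_2$ is large, so we can arrange $\Lambda\tilde\eta\le\frac12$. The functions $\nu$ and $\xi$ are constant multiples of powers of $|\omega|$, and $\omega$ is bounded together with its derivatives up to order $m+1$. Hence
\begin{equation}\label{ph}
\phi^{(i+1)}=O(\nu|\omega|^{-i})=O(\nu^{i+1}\xi^i),\qquad 0\le i\le m+1,
\end{equation}
with constants independent of $\Lambda$ and $C_2$. Put $\tilde y=r+\tilde e$, where
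\[
\tilde e=\operatorname{sgn}(\omega)\frac\eps\kappa\Big[\bar M(\phi)-\binom m2\frac{\ddot\phi}{\dot\phi^2}\bar U(\phi)\Big].
\]
Then $\tilde e\in C^{n-1}$, and $|J_n\tilde e|=O(|\omega|/\nu)$ is small. So $J_{n-1}\tilde y$ stays in a fixed compact subset of $D$, and by \eqref{nf} the curve $\tilde y$ is produced by a uniformly bounded input $\tilde g$.

Where $\phi\notin\mathbb Z$, the chain rule and \eqref{ph} give
\[
\frac{d^m}{dt^m}\bar M(\phi)=\dot\phi^m+\binom m2\dot\phi^{m-2}\ddot\phi\,\bar M^{(n)}(\phi)+O(\nu^m\xi^2),\qquad
\frac{d^m}{dt^m}\Big(\frac{\ddot\phi}{\dot\phi^2}\bar U(\phi)\Big)=\dot\phi^{m-2}\ddot\phi\,\bar U^{(m)}(\phi)+O(\nu^m\xi^2).
\]
The displayed terms with $\ddot\phi$ cancel in $\tilde e^{(m)}$ by Lemma \ref{lB}. Therefore
\[
b\,\dot{\tilde g}=\tilde e^{(m)}-\omega+O(|J_n\tilde e|)=\omega\big[(1-\Lambda\tilde\eta)^m-1+O(\tilde\eta)\big].
\]
For large $\Lambda$ this has the sign of $-\omega$. Where $\phi\in\mathbb Z$, $\tilde e^{(n)}$ jumps by $-\operatorname{sgn}(\omega)\eps\dot\phi^n/\kappa$, which has the same sign. Thus $\tilde g$ is monotone on $S$.

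\emph{Counting sign changes.} Let $\Theta=\int_S\dot\phi\,dt$. Since $U(s_\pm)=0$, the function $\tilde e$ takes the values $\eps$ and $-\eps$ alternately at the points where $\phi\in s_\pm+\mathbb Z$. So $f=\tilde y-y$ alternates at no fewer than $2\Theta-2$ points.

As a function of the jet, $a+b\tilde g$ is bounded on $D$ and Lipschitz near the compact set containing $J_{n-1}\tilde y$, uniformly in $t$. Consequently
\[
\big|f^{(n)}-b(J_{n-1}y)(\tilde g-g)\big|\le C_*|J_{n-1}f|
\]
with a fixed $C_*$. If $|S|\le\ell_0$, Lemma \ref{lR} shows that $\tilde g-g$ alternates at no fewer than $2\Theta-2-n$ points. But $\tilde g-g$ is monotone on each interval where $g$ is constant, so each such interval contains at most two of these points. Hence
\begin{equation}\label{piece}
N(S)\ge\Theta-2-\frac n2=\Gamma_\eps(S)-\Lambda\int_S\Big(1+\frac1{\nu\omega^2}\Big)dt-2-\frac n2\ge\Gamma_\eps(S)-CR_\eps(S).
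\end{equation}

\emph{Summation.} Retain those components of $\{|\omega|>C_2\delta\}$ in the interior of $I$ on which $|\omega|$ somewhere exceeds $2C_2\delta$. Unless it is the whole interior, such a component contains an interval of length at least $c\delta$ on which $|\omega|\le2C_2\delta$. It thus contributes a fixed positive amount to the last integral in \eqref{GR}. The retained components can therefore be cut into $O(R_\eps(I))$ intervals of length at most $\ell_0$.

Elsewhere $|\omega|\le2C_2\delta$, and there the integrand of $\Gamma_\eps$ is at most a constant times the integrand in $R_\eps$. Summing \eqref{piece} completes the proof.
\end{proof}

For the second lower bound take $h_i=x_{i+1}$ for $i<n$, and $h_n=d(t)$. Let $\mathcal D$ be the class of smooth $d$ that vanish on $[T,\infty)$ and whose derivatives of orders $0,\dots,2n+3$ are bounded by $1$. A controller is \emph{causal} if $g$ on $[0,t]$ is determined by $x$ on $[0,t]$. It may know everything except $d$.

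\begin{theorem}\label{t3}
Fix $r$ as in Assumption \ref{a1}, a state $x(0)\in X$ with $y(0)\ne r(0)$, and $\bar g>0$. Let $0<\eps<1/3$. Suppose that, for every $d\in\mathcal D$, a deterministic causal controller produces a piecewise constant input, keeps $x\in X$, and gives $|y-r|\le\eps$ on $[T,\infty)$. If $n=2$, suppose also that $|g|\le\bar g$. Then for some $d\in\mathcal D$,
\[
N((0,T))\ge\frac{\ln\ln(1/\eps)}{\ln(6n+6)}-C,
\]
where $C$ is independent of $\eps$ and of the controller.
\end{theorem}

\begin{proof}
Write $z=y-r$ and $E=\max\{|z|,|\dot z|\}$. On every closed-loop solution, $|\dot z|,|\ddot z|\le C_3$ for a fixed $C_3\ge1$. This follows from the constraints, together with the input bound if $n=2$. Taylor's formula on $[T,T+\sqrt\eps]$ gives $E(T)\le C\sqrt\eps$.

We build the disturbance one update at a time. Let
\[
\mu_0=\min\{E(0),\tfrac12\},\qquad \mu_{k+1}=c_1 4^{-k}\mu_k^{6n+6},
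\]
with a small constant $c_1\le\frac12$. Start with $d_0=0$ and $t'_0=0$. Suppose that under $d_k$ the $k$th update occurs at $t'_k<T$ and $E(t'_k)\ge\mu_k$. Put $\ell=\mu_k/(2C_3)$. Under any disturbance in $\mathcal D$ that agrees with $d_k$ up to $t'_k$, we have $E\ge\mu_k/2$ on $[t'_k,t'_k+\ell]$. If $t'_k+\ell\ge T$, stop.

Otherwise let $\psi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
\[
d_{k+1}=d_k+u\frac{d^n}{dt^n}\psi\Big(\frac{t-t'_k}\ell\Big),\qquad 0\le u\le c\,2^{-k}\ell^{3n+3}.
\]
The added term has $C^{2n+3}$ norm at most $2^{-k-1}$, so all these disturbances lie in $\mathcal D$. By causality, the input up to and including $t'_k$ is unchanged.

Let $z_0$ be the error obtained under $d_k$ with the input frozen at $g(t'_k)$. From $t'_k+\ell$ until the next update, the true error is $z_0+u$. Let $S\subset[t'_k+\ell,T]$ be the maximal initial subinterval, possibly empty, on which $|\ddot z_0|\le C_3$. Since $|\ddot z|\le C_3$, the controller cannot hold the input beyond $S$ before time $T$.

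Write $\mu=\mu_{k+1}$. Call $u$ \emph{bad} if $|z_0+u|<\mu$ and $|\dot z_0|<\mu$ at some point of $S$. Cut $S$ into $O(\mu^{-1/2})$ intervals of length at most $\sqrt\mu$. On any of them that contains a point with $|\dot z_0|<\mu$, the function $z_0$ varies by $O(\mu)$. So the bad values have measure $O(\sqrt\mu)$. For small $c_1$, some allowed value of $u$ is not bad, and we choose it. Then $E\ge\mu_{k+1}$ up to the next update or up to $T$, whichever comes first. If there is no update in $(t'_k,T)$, stop. Otherwise continue with $k+1$.

If the construction never stops, $N((0,T))$ is unbounded over $\mathcal D$. If it stops at index $k$, the last disturbance causes at least $k$ updates, and $\mu_{k+1}\le E(T)\le C\sqrt\eps$. The recursion gives $\ln(1/\mu_k)\le C(6n+6)^k$, and the claim follows.
\end{proof}

\begin{corollary}
Let Assumptions \ref{a1} and \ref{a2} hold, let the reference be nondegenerate, and let $t>T$. Let $N^*_\eps(t)$ be the least number of updates in $[0,t]$ among all piecewise constant inputs that keep $x\in X$ on $[0,t]$ and give $|y-r|\le\eps$ on $[T,t]$. The controller of Theorem \ref{t1} satisfies
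\[
N([0,t])\le N^*_\eps(t)+(n+2)^2\ln\ln(1/\eps)+C(1+t).
\]
In the setting of Theorem \ref{t3}, with $t$ fixed and $\bar g$ large enough, the least worst-case count on $[0,t]$ among the controllers considered there is $\Gamma_\eps([T,t])+\Theta(\ln\ln(1/\eps))$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Combine \eqref{Rb} with Theorems \ref{t1}--\ref{t3}. The constants of Theorem \ref{t1} are uniform over $\mathcal D$, and all plants in this class coincide after $T$.
\end{proof}

\section{Illustrative Example}\label{s4}

This example evaluates the formulas and is not a simulation. Take the constraints $-1<x_1<2$ and $-8<x_2<9$ of \cite{Gong}, with
\[
\dot x_1=\sinh x_2,\qquad \dot x_2=g,\qquad r=\tfrac12\sin t .
\]
We may use $G=(-1,2)\times(-4,4)$. By \eqref{T2}, $T=1$ is admissible for every compact set of initial states. The design data are $M=s(s-\frac12)(s-1)/6$, $\kappa=\sqrt3/216$ and $K=(-1,-\frac32)$. Direct differentiation gives
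\[
\omega(t)=\frac{5\cos t}{2(4+\cos^2t)} .
\]
Its zeros are simple, so the reference is nondegenerate. Over one period, $\Gamma_\eps=c_\Gamma\eps^{-1/3}$ with $c_\Gamma\approx0.848$.

Table \ref{tab} lists the resulting counts. Its last row follows by applying Theorem \ref{t2} on short intervals around a maximum of $|\omega|$, which gives $c_{\rm per}=2\pi(\kappa/2)^{1/3}\approx0.998$.

\begin{table}[h]
\caption{Updates per period of the reference at accuracy $\eps$}\label{tab}
\centering
\begin{tabular}{|l|l|}\hline
Proposed strategy & $c_\Gamma\eps^{-1/3}+O(1)$\\\hline
Any piecewise constant input & at least $c_\Gamma\eps^{-1/3}-O(1)$\\\hline
Any uniform grid of update instants & at least $(c_{\rm per}-o(1))\eps^{-1/3}$ instants\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s5}

Under the stated controllability and feasibility conditions, constrained fixed-time tracking of a nondegenerate reference needs only $O(\log\log(1/\eps))$ more updates, on a fixed horizon, than the best input computed from the true plant. This order is sharp when a smooth unknown disturbance is allowed.

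The result has limits. The design is semi-global, since $\sigma$ and $\lambda$ depend on the plant and on $\mathcal K$. It assumes exact samples, of which it takes $n+3$ per holding interval, and it counts only actuator updates. For degenerate references the excess after $T$ is bounded only by $CR_\eps$. Theorem \ref{t3} uses the time dependence of $h_n$, and we do not claim it for time-invariant plants.

\appendix[Proof of \eqref{E1} and \eqref{E2}]

Let $I_{-1}$ be the last interval of Stage 2, and put $(\alpha_{-1},\tau_{-1},V_{-1})=(\alpha_*,\tau_*,V_*)$. Define
\[
w_k(s)=(e-P_k)(t_k+s\tau_k)/\eps,\qquad Y_k=J_{n-1}w_k(0).
\]
We prove the following two statements by induction on $k\ge0$.
\begin{itemize}
\item[(a)] The solution is in the tube before $t_k$, and $|J_ne|\le C_1\tau_{k-1}V_{k-1}$ on $I_{k-1}$.
\item[(b)] $\|Y_k\|\le C_0$.
\end{itemize}
The constants are chosen in the order $C_0$, $C_1$, $\lambda$. The constants in $O(\cdot)$ may depend on $C_0$ and $C_1$, but not on $\lambda$.

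\textbf{Step 1: Estimates at $t_k$.} Assume (a). By \eqref{dyn} and \eqref{int}, $\alpha_k,\beta_k,V_k=O(1)$ and
\[
Q^{(m)}(t_k)=\omega_p(t_k)+O(\tau_{k-1}V_{k-1}).
\]
Hence $\alpha_k=\omega_p(t_k)+O(\bar\tau)$. The same estimate at the previous index, or \eqref{win} if $k=0$, gives $\alpha_k-\alpha_{k-1}=O(\bar\tau)$. By \eqref{cmp} and \eqref{sc}, $\tau_k/\tau_{k-1}=1+O(1/\lambda)$. Thus each of $\tau$, $V$ and $\eta$ is comparable at neighboring indices, and we drop their indices inside $O(\cdot)$.

Now $\omega_p(t_k)=\alpha_k+O(\tau)=O(V)$. So \eqref{dyn} and \eqref{int} give
\begin{equation}\label{beta}
\beta_k=\dot\omega_p(t_k)+O(V).
\end{equation}
Taylor's formula for $\omega_p$, whose remainder is $O(\tau^2)=O(\tau V)$, yields \eqref{E1}.

For large $\lambda$ we have $|\beta_k|\tau_k\le V_k$. Hence $\tau_k^j|P_k^{(j)}|/\eps$ is bounded on $I_k$ by a constant that depends only on $n$. Together with \eqref{hand} and $\tau_0\le2\tau_*$, this gives (b) for $k=0$, with a constant $C_0\ge1$ independent of $C_1$. Statement (a) for $k=0$ follows from \eqref{hand} if $C_1$ is large enough.

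\textbf{Step 2: The interval $I_k$.} Assume (a) and (b). By \eqref{int}, $\hat Y_k-Y_k=O(\tau^2)$, and then \eqref{law} gives $\Delta_k^\circ=O(\tau V)$. The actual jump of $e^{(n)}$ differs from $\hat b\Delta_k^\circ$ by $O(\tau^2V)$ through \eqref{bh}, and by $O(\tau^3)$ through the minimum increment. Dividing by $\eps\tau_k^{-n}\ge\tau_kV_k$, we obtain
\begin{equation}\label{wn}
w_k^{(n)}(0^+)=KY_k+O(\tau).
\end{equation}
For large $\lambda$, it follows that $|J_ne(t_k^+)|/(\tau_kV_k)$ is bounded in terms of $C_0$ and $n$ alone.

Since $e^{(m)}=O(1)$ in the tube, $|J_ne|=O(\tau)$ on $I_k$, and the solution cannot leave the tube. Then $e^{(m)}=\alpha_k+O(\tau)$, so $|e^{(m)}|\le(1+1/\kappa)V_k$ for large $\lambda$. Integration bounds $|J_ne|/(\tau_kV_k)$ on $I_k$ in terms of $C_0$ and $n$ alone. This fixes $C_1$ and proves (a) for $k+1$. In particular, Step 1 applies at $k+1$.

By \eqref{dyn}, \eqref{E1} and Lemma \ref{lB}, $e^{(m)}-P_k^{(m)}=O(\tau V)$, that is, $w_k^{(m)}=O(\tau)$. With \eqref{wn} this gives
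\begin{equation}\label{flow}
J_{n-1}w_k(1)=(A+BK)Y_k+O(\tau),\qquad \sup_{[0,1]}|w_k|=O(\|Y_k\|+\tau).
\end{equation}

\textbf{Step 3: Matching consecutive targets.} Write $\alpha,\beta,\tau,V,\eta$ for the values at index $k$, and let $\tau_{k+1}=(1+\gamma)\tau$. By \eqref{E1}, $\alpha_{k+1}-\alpha=O(\tau)$. So \eqref{cmp} gives $\gamma=O(\tau/V)$, which is both $O(\sqrt\eta)$ and $O(1/\lambda)$. Using \eqref{E1} at the two midpoints, and \eqref{beta}, we find
\[
\alpha_{k+1}=\alpha+\beta\tau+O(V\eta),\qquad \beta_{k+1}=\beta+O(V).
\]
Since $\lambda^2\tau^2\gamma=O(\lambda V^2\eta)$ and $\lambda^2\tau\gamma=O(\lambda\eta)$, it follows that
\[
\frac{V_{k+1}^2}{V^2}=1+\frac{2\kappa^2\alpha\beta\tau}{V^2}+O(\lambda\eta),\qquad
\frac{1+\lambda^2\tau_{k+1}}{1+\lambda^2\tau}=1+O(\lambda\eta).
\]
Subtracting the logarithms of \eqref{step} at the two indices gives $m\gamma=-\kappa^2\alpha\beta\tau/V^2+O(\lambda\eta)$. Multiply by $\alpha$, and use $\kappa^2\alpha^2=V^2-\lambda^2\tau^2$ and $\lambda^2\tau^3/V^2\le\lambda V\eta$. The result is
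\[
\alpha\gamma=-\beta\tau/m+O(\lambda V\eta).
\]
Hence $(1+\gamma)^{m-j}\alpha_{k+1}=\alpha+\frac jm\beta\tau+O(\lambda V\eta)$. For $j<n$ we conclude that
\begin{align*}
P_{k+1}^{(j)}(t_{k+1})&=\tau^{m-j}\Big[\big(\alpha+\tfrac jm\beta\tau\big)M^{(j)}(0)+\beta\tau L^{(j)}(0)+O(\lambda V\eta)\Big]\\
&=P_k^{(j)}(t_{k+1})+O(\lambda\eta\eps\tau^{-j}),
\end{align*}
where the last equality uses \eqref{Lj} and $M^{(j)}(0)=M^{(j)}(1)$.

\textbf{Step 4: Closing the induction.} By Step 3 and \eqref{flow},
\[
Y_{k+1}=H_kY_k+O(\lambda\eta_k),\qquad H_k=\operatorname{diag}\big((1+\gamma)^j\big)_{j<n}(A+BK)=A+BK+O(\sqrt{\eta_k}).
\]
Since $\eta_k\le2\lambda^{-2}$, we get $\|Y_{k+1}\|\le C_0/2+O(1/\lambda)\le C_0$ for large $\lambda$. This completes the induction.

Because $(A+BK)^n=0$, a product of $n$ consecutive matrices $H_i$ is $O(\sqrt\eta)$, and a product of $2n$ of them is $O(\eta)$. Iterating the recursion over the last $2n$ steps therefore gives $Y_k=O(\lambda\eta_k)$ for $k\ge2n$. With \eqref{flow}, this proves \eqref{E2}. \hfill$\square$

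\begin{thebibliography}{99}
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{Lanza} L. Lanza et al., ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Syst. Control Lett.}, vol. 192, 2024.
\bibitem{SB} J. Schaa and T. Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.
\bibitem{Tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{Cao} Y. Cao, C. Wen, and Y. Song, ``A unified event-triggered control approach for uncertain pure-feedback systems with or without state constraints,'' \emph{IEEE Trans. Cybern.}, vol. 51, 2021.
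\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Wang} Z. Wang, H. K. Lam, et al., ``Adaptive event-triggered control for nonlinear systems with asymmetric state constraints: A prescribed-time approach,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{Zhou} S. Zhou, Y. Song, and C. Wen, ``Event-triggered practical prescribed time output feedback neuroadaptive tracking control under saturated actuation,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 34, 2023.
\bibitem{Gong} C. Gong, Z. Wang, G. Jiang, X. Wang, and Y. Ji, ``Effective fixed-time control for constrained nonlinear system,'' arXiv:2505.20870, 2025.
\bibitem{Xing} L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, ``Event-triggered adaptive control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
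\bibitem{Anta} A. Anta and P. Tabuada, ``To sample or not to sample: Self-triggered control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{Lev} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{Zapf} M. Zapf, B. Andritsch, L. Fridman, and M. Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.
\bibitem{Bini} E. Bini and G. Buttazzo, ``The optimal sampling pattern for linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{Grid} ``Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems,'' arXiv:2612.16753, 2026.
\bibitem{John} R. S. Johnson, ``On monosplines of least deviation,'' \emph{Trans. Amer. Math. Soc.}, vol. 96, 1960.
\bibitem{BS} D. L. Barrow and P. W. Smith, ``Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots,'' \emph{Quart. Appl. Math.}, vol. 36, 1978.
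\bibitem{Pink} A. Pinkus, ``Bernstein's comparison theorem and a problem of Braess,'' \emph{Aequationes Math.}, vol. 23, 1981.
\bibitem{Fli} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' \emph{Int. J. Control}, vol. 61, 1995.
\bibitem{Polya} G. P\'olya, ``On the mean-value theorem corresponding to a given linear homogeneous differential equation,'' \emph{Trans. Amer. Math. Soc.}, vol. 24, 1922.
\bibitem{Yom} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol. 264, 1983.
\end{thebibliography}

\end{document}
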